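# PROPER PROJECTION ESTIMATORS OF A CONDITIONAL DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F(x,y)$ be the conditional distribution function of a real variable $Y$ given a real covariate $X=x$. Projection estimators of $F$ reach the minimax rate but need not be distribution functions, and the usual repairs take them out of their model. We ask what is lost when the constraint is imposed inside the model. For piecewise polynomial and spline models, the loss is a constant factor. This holds at every regularity $\alpha$ in $x$, with no regularity in $y$ and no assumption on a density. The reason is an approximation theorem: an ordered family of smooth functions on an interval, however large, is approximated by an ordered family of polynomials within the classical interpolation error. We deduce an adaptive minimax estimator, which extends to censored data. We also show that $\varepsilon^{-1/\alpha}$ latent classes, up to logarithms, approximate $F$ within $\varepsilon$. In contrast, the customary constraint on B-spline coefficients can limit the rate to $n^{-5/6}$, and with two covariates even the exact constraint can cost a power of the mesh size.

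**AMS subject classification.** 62G05, 62N02, 41A29.

**Keywords.** Adaptive estimation. Censored data. Gauss quadrature. Finite mixtures. Shape preserving approximation.

## 1. Introduction

Let $(X_i,Y_i)_{1\le i\le n}$ be independent copies of a pair $(X,Y)$ of real random variables, and let $F(x,y)=\mathbb P(Y\le y\mid X=x)$. Brunel, Comte and Lacour (2008) estimate $F$ by minimizing a penalized mean square contrast over models made of functions

$$t(x,y)=\sum_{j=1}^{D}\varphi_j(x)H_j(y).\tag{1}$$

They obtain the minimax rate $n^{-2\alpha/(2\alpha+1)}$, where $\alpha$ is the regularity in $x$. They also point out that their estimator need not be monotone in $y$ or take its values in $[0,1]$.

Call a function *proper* if it has these two properties. Properness is needed to simulate from an estimate or to obtain nonnegative conditional variances. The form (1) is useful too: it has rank at most $D$, and every conditional expectation computed from it lies in the span of the $\varphi_j$. We ask whether both can be had at the optimal rate.

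The difficulty lies in the bias. The curves $F(\cdot,y)$ form an infinite ordered family, they may touch, and they must be approximated without crossings. A linear method that preserves order is a positive operator, and meets Korovkin's barrier at order two (see DeVore and Lorentz (1993)). Approximating $N$ curves separately and shifting them apart can multiply the error by $N$.

We prove that this loss can be avoided. For every $r\ge1$ and every ordered family $(f_y)$ in $C^{r+1}([0,1])$, there is an ordered family $(p_y)$ of polynomials of degree at most $r$ such that

$$\|f_y-p_y\|_\infty\le \frac{\|f_y^{(r+1)}\|_\infty}{(r+1)!}\qquad\text{for every }y.\tag{2}$$

A version of this result with fewer derivatives shows that the proper elements of a spline model approximate $F$ at the same rate as the whole model. The constrained estimator is therefore adaptive and minimax. It can moreover be turned into a finite mixture with nearly the smallest possible number of classes.

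Earlier work takes three routes. Hall, Wolff and Yao (1999) use nonnegative kernel weights and obtain a bias of order two. Pic et al. (2023) obtain minimax rates with nonnegative weights for $\alpha\le1$. A second route corrects an estimator by rearrangement or isotonic regression; see Chernozhukov et al. (2009), Westling et al. (2020) and Madrid Padilla et al. (2025). This keeps the rate at every regularity, but in general loses both the form (1) and the smoothness in $x$. The third route constrains B-spline coefficients. The higher order results that we know for it assume a smooth conditional density bounded away from zero, as in Shen and Ghosal (2016).

In approximation theory, positive and one-sided approximation of a single function at high order is well understood; see Hu, Kopotun and Yu (1997). We know of no earlier bound beyond order two that is uniform over ordered families.

Two known ideas enter the proofs. The dependence of a Gauss rule on its moments is governed by Hermite interpolation; see Gautschi (2004). The mixture construction uses the folding device of Ben-Tal and Nemirovski (2001), applied to squared distances by Hrubeš (2012) and to cyclic polytopes by Bogomolov et al. (2015).

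Section 2 treats complete data: the estimator, the approximation theorems, the risk bound and the mixture representation. Section 3 treats censored data. Section 4 gives two counterexamples, and Section 5 contains the proofs.

## 2. The uncensored case

We estimate $F$ on $A=[0,1]^2$. The norm and distance of $L^2(A)$ are written $\|\cdot\|$ and $\operatorname{dist}$. We assume:

**[A1]** $X$ takes its values in $[0,1]$ and has a density with $0<f_0\le f_X\le f_1<\infty$.

A measurable function $t$ on $A$ is *proper* if, for every $x$, the function $t(x,\cdot)$ is nondecreasing, right-continuous and $[0,1]$-valued. These are exactly the restrictions to $A$ of conditional distribution functions.

### 2.1. Estimation procedure

Fix integers $R,q\ge0$. Let $S_m$ be the space of functions on $[0,1]$ that are polynomials of degree at most $R+q$ on each of the $2^m$ dyadic cells, and are of class $C^{q-1}$. For $q=0$ there is no continuity condition, and $S_m$ is the piecewise polynomial model of Brunel, Comte and Lacour (2008). The spaces are nested, and $d_m=\dim S_m$ lies between $2^m$ and $(R+q+1)2^m$. Set

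$$\mathcal P_m=\{t\text{ proper}:\ t(\cdot,y)\in S_m\text{ for every }y\},\qquad \mathcal M_n=\{m\ge0:\ 2^m\le n/(\log n)^2\}.$$

We keep their contrast,

$$\gamma_n(t)=\frac1n\sum_{i=1}^n\int_0^1\big(t^2(X_i,y)-2t(X_i,y)\mathbb 1_{\{Y_i\le y\}}\big)\,dy,\tag{3}$$

and define, with $\operatorname{pen}(m)=5d_m/n$,

$$\hat F_m\in\arg\min_{t\in\mathcal P_m}\gamma_n(t),\qquad \hat m\in\arg\min_{m\in\mathcal M_n}\{\gamma_n(\hat F_m)+\operatorname{pen}(m)\},\qquad \tilde F=\hat F_{\hat m}.\tag{4}$$

### 2.2. About the definition of the estimator

The responses lying in $(0,1)$ cut $[0,1]$ into intervals with left endpoints $0=y_0<\dots<y_K$. Averaging $t$ in $y$ over each interval keeps it in $\mathcal P_m$ and does not increase $\gamma_n$, by Jensen's inequality. It is therefore enough to minimize a convex quadratic function over the compact convex set

$$\{(s_0,\dots,s_K)\in S_m^{K+1}:\ 0\le s_0\le\dots\le s_K\le1\}.$$

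We take the minimizer of least norm. It has the form

$$\hat F_m(x,y)=\sum_kW_k(x)\mathbb 1_{\{y_k\le y\}},\qquad W_k\in S_m,\quad W_k\ge0,\quad \sum_kW_k\le1.\tag{5}$$

Unlike kernel weights, the $W_k$ depend on the responses.

### 2.3. Approximation properties of the models

Let $I$ be a nondegenerate compact interval, $a\notin I$, and $J$ the smallest interval containing $I$ and $a$. Let $r\ge1$. For $f\in C^{r-1}(J)$, consider the polynomials of degree at most $r$ that interpolate $f$ at $a$ and at $r$ points of $I$, repeated points being understood in Hermite's sense. Denote their convex hull by $\mathcal I(f)$.

**Theorem 1.** *Let $(f_y)$ be a family in $C^{r-1}(J)$, indexed by a totally ordered set, such that $f_y\le f_{y'}$ on $J$ whenever $y\le y'$. Then one can choose $p_y\in\mathcal I(f_y)$ so that $p_y\le p_{y'}$ on $I$ whenever $y\le y'$.*

Inequality (2) follows by taking $a=0$ and $I=[\varepsilon,1]$. Indeed, all elements of $\mathcal I(f_y)$ satisfy (2) by the interpolation remainder formula, and compactness lets $\varepsilon$ tend to zero. The theorem applies equally to conditional quantile curves, without any gap between them.

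For $\alpha>0$, put $r=\lfloor\alpha\rfloor$. Let $\mathcal B(\alpha,L)$ be the set of proper functions such that

$$\|\Delta_u^{r+1}F\|\le L|u|^\alpha\qquad\text{for all }u.\tag{6}$$

Here $\Delta_u^{r+1}$ is the difference of order $r+1$ and step $u$ in the variable $x$. Norms of differences are always taken over the set where they are defined. The proper functions in any ball of the anisotropic Besov space $B^{(\alpha,\alpha_2)}_{2,\infty}(A)$ lie in such a class, whatever $\alpha_2$.

**Theorem 2.** *Let $0<\alpha<R+1$ and $2^m\ge q+2$. There is a constant $C=C(\alpha,q)$ such that, for all $F\in\mathcal B(\alpha,L)$,*

$$\operatorname{dist}(F,\mathcal P_m)\le CL\,2^{-m\alpha}.$$

### 2.4. Risk bound

**Theorem 3.** *Under* [A1], *there is a constant $C=C(R,q,f_0,f_1)$ such that, for $n\ge2$,*

$$\mathbb E\|\tilde F-F\|^2+\frac{\mathbb E\,d_{\hat m}}n\le C\min_{m\in\mathcal M_n}\Big\{\operatorname{dist}^2(F,\mathcal P_m)+\frac{d_m}n\Big\}+C\frac{\log n}n.\tag{7}$$

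This inequality follows from a standard model selection argument. Theorem 2 turns it into a rate.

**Corollary 1.** *Under* [A1], *for every $\alpha\in(0,R+1)$ and $L>0$, uniformly over $F\in\mathcal B(\alpha,L)$,*

$$\mathbb E\|\tilde F-F\|^2=O\big(n^{-2\alpha/(2\alpha+1)}\big),\qquad \mathbb E\,d_{\hat m}=O\big(n^{1/(2\alpha+1)}\big).$$

Theorem 2 of Brunel, Comte and Lacour (2008) bounds the minimax risk from below by $cn^{-2\alpha/(2\alpha+1)}$, already on anisotropic balls with $\alpha_2>1$. Thus $\tilde F$ is adaptive and minimax, while being proper, of the form (1), and of class $C^{q-1}$ in $x$.

### 2.5. Mixtures and lower bound

Let $\mathcal L_N$ be the set of functions $\sum_{j=1}^N\pi_j(x)H_j(y)$, where $\pi_j\ge0$, $\sum_j\pi_j=1$, and the $H_j$ are distribution functions on $\mathbb R$. These are the laws under which $X$ and $Y$ are independent given a latent class with $N$ values. Each term must now be nonnegative and monotone, which is a stronger requirement than properness of the sum.

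**Theorem 4.** *Let $\alpha,L>0$. There is a constant $C$ such that, for $N\ge2$,*

$$\sup_{F\in\mathcal B(\alpha,L)}\operatorname{dist}(F,\mathcal L_N)\le CN^{-\alpha}(\log N)^{\alpha\lfloor\alpha/2\rfloor}.$$

*If $\alpha\ge1$, the left side is at least $cN^{-\alpha}$ for some $c>0$, even when $\mathcal L_N$ is replaced by all functions of rank at most $N$.*

**Corollary 2.** *Under the assumptions of Corollary 1, $\tilde F$ can be transformed, without knowing $\alpha$ or $L$, into a finite mixture with the same rate and an expected number of classes*

$$O\big(n^{1/(2\alpha+1)}(\log n)^{\lfloor(R+q)/2\rfloor}\big).$$

*If $\alpha\ge1$, every estimator with the minimax rate on $\mathcal B(\alpha,L)$ has maximal expected rank at least $cn^{1/(2\alpha+1)}$.*

For $\alpha\ge1$, the rank of $\tilde F$ thus has the optimal order. We do not know whether the logarithms are needed for mixtures.

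## 3. The censored case

### 3.1. Estimation procedure

Now $Y_i>0$, and we observe $X_i$, $Z_i=\min(Y_i,C_i)$ and $\delta_i=\mathbb 1_{\{Y_i\le C_i\}}$. The censoring times $C_i$ are positive, i.i.d. and independent of the pairs $(X_i,Y_i)$. Their survival function is $\bar G$. We assume:

**[A2]** The laws of $Y_1$ and $C_1$ are continuous, $\bar G(1)\ge c_G>0$, and $\mathbb P(Y_1>1)\ge c_Y>0$.

Let $\hat G$ be the Kaplan–Meier estimator of $\bar G$. In (3), replace $\mathbb 1_{\{Y_i\le y\}}$ by $\delta_i\mathbb 1_{\{Z_i\le y\}}/\hat G(Z_i)$, following Koul, Susarla and Van Ryzin (1981). Define $\tilde F$ by (4), with

$$\operatorname{pen}(m)=\frac{12\,d_m}{n\,\hat G(1)^2}.$$

If $\hat G(1)=0$, put $\tilde F=0$ and $\hat m=0$. The penalty contains no unknown quantity.

### 3.2. Risk bound

**Theorem 5.** *Under* [A1] *and* [A2], *inequality (7) holds with a constant that also depends on $c_G$ and $c_Y$. The upper bounds of Corollaries 1 and 2 remain valid.*

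## 4. Two counterexamples

A convenient way to enforce properness is to take the B-spline basis of $S_m$ in (1), and to require each $H_j$ to be nondecreasing and $[0,1]$-valued. Let $\mathcal P_m^+\subset\mathcal P_m$ be the resulting set, and $\tilde F^+$ the estimator (4) computed over these sets from complete data.

**Proposition 1.** *Assume* [A1] *and $R+q\ge2$, and let $F(x,y)=y(x-1/3)^2$ on $A$. Then*

$$\mathbb E\|\tilde F^+-F\|^2\ge cn^{-5/6},\qquad\text{whereas}\qquad \mathbb E\|\tilde F-F\|^2\le C\frac{\log n}n.$$

The second example shows that Theorem 2 depends on the covariate being real. Let $x\in[0,1]^2$, and define $\mathcal B_2(\alpha,L)$ by (6) with $u\in\mathbb R^2$. Let $\mathcal P_{h,2}$ be the set of proper functions that are, for each $y$, polynomials of degree at most $R$ on the dyadic squares of side $h$. Without the constraint, the approximation error is $O(h^\alpha)$ when $\alpha<R+1$.

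**Theorem 6.** *For every $\alpha>5$ there is $\beta<\alpha$ such that, for all $R$ and $L>0$ and all small enough dyadic $h$,*

$$\sup_{F\in\mathcal B_2(\alpha,L)}\operatorname{dist}(F,\mathcal P_{h,2})\ge c\,h^{\beta},\qquad c=c(\alpha,R,L)>0.$$

Hence no estimator with values in $\mathcal P_{h,2}$, at the usual mesh $h\asymp n^{-1/(2\alpha+2)}$, reaches the rate $n^{-2\alpha/(2\alpha+2)}$. We have not determined the smallest regularity at which this loss appears. Trigonometric and wavelet models are also left open.

## 5. Proofs

The constants $c,C>0$ may change from line to line. We write $\mu(f)=\int f\,d\mu$.

### 5.1. Proof of Theorem 1

The interpolant of $f$ at $a,x_1,\dots,x_r$ is

$$P(x)+\big(f(a)-P(a)\big)\prod_{i=1}^r\frac{x-x_i}{a-x_i},\tag{8}$$

where $P$ is the interpolant of degree at most $r-1$ at $x_1,\dots,x_r$. Divided differences of $f$ of order at most $r-1$ are continuous in the nodes. Hence (8) is continuous in $(x_1,\dots,x_r)\in I^r$, and $\mathcal I(f)$ is compact.

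**Lemma 1.** *To each finite nonnegative measure $\mu$ on $I$ with infinite support one can associate a nonnegative measure $Q\mu$ on $I\cup\{a\}$, with $Q(\varepsilon\mu)=\varepsilon Q\mu$ for $\varepsilon>0$, such that*

$$Q\mu(f)-Q\nu(f)\le\max_{p\in\mathcal I(f)}(\mu-\nu)(p)$$

*for all such $\mu,\nu$ and all $f\in C^{r-1}(J)$.*

*Proof.* By symmetry, assume $a<\min I$, and put $b=\max I$. Write $r=2\kappa+e$ with $e\in\{0,1\}$, and let $\omega(x)=(x-a)(b-x)^e$. Let $\pi$ be the monic orthogonal polynomial of degree $\kappa$ for the measure $\omega\mu$. Its zeros $x_1,\dots,x_\kappa$ are simple and interior to $I$.

Take as nodes these zeros, the point $a$, and also $b$ if $e=1$. Define $Q\mu(f)$ as the $\mu$-integral of the Lagrange interpolant of $f$ at the nodes. This is a Gauss–Radau or Gauss–Lobatto rule, and it is homogeneous in $\mu$.

A polynomial of degree at most $r$ differs from its Lagrange interpolant by $\omega\pi s$ with $\deg s<\kappa$. By orthogonality, $Q\mu$ and $\mu$ agree on it. The polynomials

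$$\omega\,\frac{\pi^2}{(x-x_i)^2},\qquad (b-x)^e\pi^2,\qquad\text{and, if }e=1,\quad (x-a)\pi^2$$

have degree at most $r$ and are nonnegative on $I$. They are positive at $x_i$, $a$ and $b$ respectively, and vanish at the other nodes. Hence all weights of $Q\mu$ are nonnegative.

Let $\mu_v=\nu+v(\mu-\nu)$ for $0\le v\le1$. The Gram matrices defining $\pi$ stay invertible and its zeros stay simple. So the nodes and weights of $Q\mu_v$ are continuously differentiable in $v$.

Fix $v_0$. Let $p\in\mathcal I(f)$ interpolate $f$ at $a$, twice at each $x_i(v_0)$, and at $b$ if $e=1$. The function $f-p$ vanishes at all nodes, and its derivative vanishes at those that move with $v$. Therefore $v\mapsto Q\mu_v(f-p)$ has zero derivative at $v_0$. Since $Q\mu_v(p)=\mu_v(p)$ for all $v$,

$$\frac d{dv}Q\mu_v(f)\Big|_{v=v_0}=(\mu-\nu)(p).$$

Bound the right side by its maximum over $\mathcal I(f)$ and integrate over $v_0$. □

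Consider first a finite family $f_1\le\dots\le f_N$, and suppose that no ordered choice exists. Then the compact convex set

$$\{(p_{k+1}-p_k)_{k<N}:\ p_k\in\mathcal I(f_k)\}\subset C(I)^{N-1}$$

is disjoint from the closed cone of nonnegative tuples. By the Hahn–Banach and Riesz theorems, there are finite nonnegative measures $\mu_1,\dots,\mu_{N-1}$ on $I$ such that the maximum of $\sum_{k<N}\mu_k(p_{k+1}-p_k)$ is negative. With $\mu_0=\mu_N=0$, this reads

$$M:=\sum_{k=1}^N\ \max_{p\in\mathcal I(f_k)}(\mu_{k-1}-\mu_k)(p)<0.$$

Let $\lambda$ be Lebesgue measure on $I$, and put $\nu_k=\mu_k+\varepsilon\lambda$ for $0\le k\le N$. Lemma 1 and summation by parts give

$$M\ge\sum_{k=1}^N\big(Q\nu_{k-1}(f_k)-Q\nu_k(f_k)\big)=\sum_{k=1}^{N-1}Q\nu_k(f_{k+1}-f_k)-\varepsilon\,Q\lambda(f_N-f_1).$$

The last sum is nonnegative. Letting $\varepsilon\to0$ gives $M\ge0$, a contradiction.

For an arbitrary family, each condition $p_y\le p_{y'}$ defines a closed subset of the compact product $\prod_y\mathcal I(f_y)$. We have shown that finitely many of these sets always intersect, so they all do. □

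### 5.2. Proof of Theorem 2

Put $h=2^{-m}$ and $r=\lfloor\alpha\rfloor\le R$. Let $(b_j)$ be the uniform B-splines of degree $q$ and mesh $h$ that do not vanish identically on $(0,1)$. They are nonnegative and sum to one on $[0,1]$. The support $I_j$ of $b_j$ in $[0,1]$ consists of at most $q+1$ cells.

Since $2^m\ge q+2$, there is $a_j\in[0,1]$ at distance $h$ from $I_j$. Let $J_j$ be the smallest interval containing both. Then $|J_j|\le(q+2)h$, and the overlap of the $J_j$ is bounded in terms of $q$.

We shall construct polynomials $p_{j,y}$ of degree at most $r$ such that $(x,y)\mapsto p_{j,y}(x)$ is proper on $I_j\times[0,1]$ and

$$\sum_j\int_0^1\!\!\int_{I_j}\big(F(x,y)-p_{j,y}(x)\big)^2dx\,dy\le CL^2h^{2\alpha}.\tag{9}$$

Then $t(x,y)=\sum_jb_j(x)p_{j,y}(x)$ belongs to $\mathcal P_m$. Since $(F-t)^2\le\sum_jb_j(F-p_{j,y})^2$, the theorem follows.

If $r=0$, let $p_{j,y}$ be the mean of $F(\cdot,y)$ over $I_j$. The identity

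$$\int_I(f-\bar f)^2=\frac1{|I|}\int_0^{|I|}\|\Delta_uf\|^2_{L^2(I)}\,du,$$

where $\bar f$ is the mean of $f$ over $I$, and condition (6) give (9).

Now let $r\ge1$ and $s=r-1/4$, so that $r-1/2<s<\alpha$. Define

$$|f|_J^2=\int_0^{|J|}u^{-2s-1}\|\Delta_u^{r+1}f\|_{L^2(J)}^2\,du.$$

We use Whitney's inequality and the embedding $B^s_{2,2}\subset C^{r-1}$ in the following scaled form (see DeVore and Lorentz (1993) and DeVore and Sharpley (1993)). If $f\in L^2(J)$ and $|f|_J<\infty$, then $f$ has a version in $C^{r-1}(J)$, and there is a polynomial $P$ of degree at most $r$ with

$$\sum_{i<r}|J|^i\,\|(f-P)^{(i)}\|_{\infty,J}\le C|J|^{s-1/2}|f|_J.\tag{10}$$

Take $(I,a,J)=(I_j,a_j,J_j)$. If $p\in\mathcal I(f)$, then $p-P\in\mathcal I(f-P)$. By Newton's interpolation formula and (8), $\|p-P\|_{\infty,J}$ is at most a constant times the left side of (10). Hence

$$\int_{I_j}(f-p)^2\le Ch^{2s}|f|_{J_j}^2\qquad\text{for all }p\in\mathcal I(f).\tag{11}$$

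Bounded overlap and (6) give

$$\sum_j\int_0^1|F(\cdot,y)|_{J_j}^2\,dy\le CL^2\int_0^{(q+2)h}u^{2\alpha-2s-1}du\le CL^2h^{2\alpha-2s}.\tag{12}$$

In particular, all these seminorms are finite for $y$ in a set $\mathcal Y$ of full measure. For $y\in\mathcal Y$, the continuous versions of $F(\cdot,y)$ on $J_j$ are ordered and lie between the constants $0$ and $1$. Apply Theorem 1 to this family with the two constants adjoined. Interpolation reproduces constants, so we obtain ordered polynomials $p_{j,y}$ with values in $[0,1]$ on $I_j$. They satisfy (9), by (11) and (12).

Finally, for every $y<1$, replace $p_{j,y}$ by its right limit along $\mathcal Y$, and put $p_{j,1}=1$. These limits exist by monotonicity. On $\mathcal Y$, this changes $p_{j,y}$ for at most countably many $y$, so (9) is preserved. □

### 5.3. Proof of Theorems 3 and 5 and of Corollary 1

For arrays $u=(u_i(y))_{i\le n}$, put $\|u\|_n^2=n^{-1}\sum_i\int_0^1u_i^2$. A function $t$ is identified with the array $(t(X_i,\cdot))_i$. In the censored case, put $B=1/\bar G(1)$ and

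$$\xi_i(y)=\frac{\delta_i\mathbb 1_{\{Z_i\le y\}}}{\bar G(Z_i)}-F(X_i,y),\qquad \rho_i(y)=\delta_i\mathbb 1_{\{Z_i\le y\}}\Big(\frac1{\hat G(Z_i)}-\frac1{\bar G(Z_i)}\Big).$$

In the uncensored case, take $B=1$, $\xi_i(y)=\mathbb 1_{\{Y_i\le y\}}-F(X_i,y)$ and $\rho=0$. In both cases $|\xi_i|\le B$, and the $\xi_i$ are independent and centered given the covariates.

*The censoring weights.* The inequality of Bitouzé, Laurent and Massart (1999), applied to the censoring times, states that for an absolute constant $C_0$ and all $v>0$,

$$\mathbb P\Big(\sqrt n\,\sup_y\mathbb P(Y>y)\,|\hat G(y)-\bar G(y)|>v\Big)\le2.5\,e^{-2v^2+C_0v}.$$

Thus $V=\sup_{[0,1]}|\hat G-\bar G|$ satisfies $\mathbb EV^2\le C/n$. The event $\Omega_1=\{V\le1/(2B)\}$ has probability at least $1-C/n$. On it,

$$\|\rho\|_n\le2B^2V,\qquad 5B^2d_m/n\le\operatorname{pen}(m)\le48B^2d_m/n\quad\text{for all }m.\tag{13}$$

Without censoring, (13) always holds with $V=0$.

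*The design.* Let $m^*=\max\mathcal M_n$. Let $\Omega_2$ be the event that $\int s^2f_X\le2n^{-1}\sum_is(X_i)^2$ for all $s\in S_{m^*}$. On this space,

$$\|s\|_\infty^2\le\Lambda\int s^2f_X,\qquad \Lambda=(R+q+1)^22^{m^*}/f_0.$$

The matrix Chernoff inequality (Tropp (2012), Theorem 1.1) gives $\mathbb P(\Omega_2^c)\le d_{m^*}e^{-n/(8\Lambda)}\le C/n$.

*The noise.* Let $\Pi^m$ be the orthogonal projector of $\mathbb R^n$ onto $\{(s(X_i))_i:s\in S_m\}$, and put $\chi_m=\|\Pi^m\xi\|_n$. Then

$$n\chi_m^2=\sum_{i,l}\Pi^m_{il}\int_0^1\xi_i\xi_l.$$

The diagonal terms sum to at most $B^2d_m$. Since $\sum_{i,l}(\Pi^m_{il})^2\le d_m$, the sum $U$ of the other terms satisfies $\mathbb EU^2\le2B^4d_m$. Use $(U-v)_+\le U^2/(4v)$ with $v=B^2d_m$. It follows that

$$T=\sum_{m\in\mathcal M_n}\Big(\chi_m^2-\frac{2B^2d_m}n\Big)_+\quad\text{satisfies}\quad \mathbb ET\le\frac{B^2|\mathcal M_n|}{2n}\le C\frac{\log n}n.$$

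*Conclusion.* Fix $m\in\mathcal M_n$ and $t\in\mathcal P_m$, and put $g=\tilde F-t$. For each $y$, $g(\cdot,y)$ belongs to $S_{m\vee\hat m}$. Definition (4) gives

$$\|g\|_n^2\le2\|g\|_n\|F-t+\rho\|_n+2\|g\|_n\chi_{m\vee\hat m}+\operatorname{pen}(m)-\operatorname{pen}(\hat m).$$

Apply $2uv\le u^2/4+4v^2$ to the first product and $2uv\le u^2/2+2v^2$ to the second. On $\Omega_1$, (13) then yields

$$\frac14\|g\|_n^2+\frac{B^2d_{\hat m}}n\le8\|F-t\|_n^2+32B^4V^2+\frac{52B^2d_m}n+2T.$$

On $\Omega_2$ we have $f_0\|g\|^2\le2\|g\|_n^2$. Also, $\mathbb E\|F-t\|_n^2\le f_1\|F-t\|^2$. Outside $\Omega_1\cap\Omega_2$, use $d_{\hat m}/n\le C$ and $\|\tilde F-F\|\le1$, which holds because $\tilde F$ is proper. Taking expectations and optimizing over $t$ and $m$ proves (7).

Corollary 1 follows from Theorem 2 with $2^m\asymp n^{1/(2\alpha+1)}$. □

### 5.4. Proof of Theorem 4 and Corollary 2

**Lemma 2.** *Let $t$ have the form (5), with pieces of degree at most $p$, and let $\ell\ge1$ be an integer. There is $t^*\in\mathcal L_N$ such that*

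$$N\le C2^m\ell^{\lfloor p/2\rfloor},\qquad 0\le t-t^*\le C4^{-\ell}\ \text{ on }A,$$

*where $C$ depends only on $p$.*

*Proof.* Identify a cell with $[-1,1]$. Let $\psi(x)=2|x|-1$, and let $\psi_i$ be its $i$th iterate. For $x,z\in[-1,1]$,

$$(x-z)^2=4(x_+z_-+x_-z_+)+\tfrac14\big(\psi(x)-\psi(z)\big)^2.$$

By iteration, $(x-z)^2$ exceeds

$$\sum_{i=0}^{\ell-1}4^{1-i}\big(\psi_i(x)_+\psi_i(z)_-+\psi_i(x)_-\psi_i(z)_+\big)\tag{14}$$

by an amount lying in $[0,4^{1-\ell}]$.

Every polynomial $W\ge0$ on $[-1,1]$ of degree at most $p$ is a nonnegative combination of products

$$(1+x)^a(1-x)^b\prod_{l=1}^{\kappa}(x-z_l)^2,\qquad |z_l|\le1,\quad a+b+2\kappa\le p.\tag{15}$$

To see this, factor $W$. Interior real roots have even multiplicity. Any other real root $z$ gives a factor $|x-z|$, which is a nonnegative combination of $1+x$ and $1-x$. A complex pair gives $(x-z)^2+v^2$ with $z$ real, whose first term is covered by the preceding cases.

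Replace each square in (15) by (14). The product decreases by at most $C4^{-\ell}$. Moreover, the integral of (15) is at least $c>0$, because it is nonnegative and monic up to sign. We thus obtain $W^*$ with

$$0\le W-W^*\le C4^{-\ell}\int_{-1}^1W.$$

The function $W^*$ is a nonnegative combination of the fixed functions $(1+x)^a(1-x)^b\prod_{l\le\kappa}\psi_{i_l}(x)_\pm$, with $i_l<\ell$. There are at most $C\ell^{\lfloor p/2\rfloor}$ of them.

Do this for every $W_k$ on every cell. It gives $W_k^*=\sum_jc_{kj}\phi_j$, with $c_{kj}\ge0$ and at most $C2^m\ell^{\lfloor p/2\rfloor}$ nonnegative functions $\phi_j$. For the indices with $c_j=\sum_kc_{kj}>0$, put

$$\pi_j=c_j\phi_j,\qquad H_j(y)=\sum_k\frac{c_{kj}}{c_j}\mathbb 1_{\{y_k\le y\}}.$$

Then $\sum_j\pi_j=\sum_kW_k^*\le1$. Give the remaining weight to a point mass at $y=2$. On $A$, the resulting mixture $t^*$ satisfies $0\le t-t^*\le\sum_k(W_k-W_k^*)\le C4^{-\ell}$, since $\sum_kW_k\le1$. □

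*Upper bounds.* Apply Theorem 2 with $q=0$ and $R=\lfloor\alpha\rfloor$. Replacing the approximant $t(x,y)$ by $t(x,\lfloor My\rfloor/M)$ puts it in the form (5), at a cost of at most $M^{-1/2}$. Take $M\ge2^{2m\alpha}$, and apply Lemma 2 with $\ell=\lceil m\alpha\rceil$. This gives an error at most $C2^{-m\alpha}$ with at most $C2^mm^{\lfloor\alpha/2\rfloor}$ classes. Choosing the largest $m$ allowed by $N$ proves the upper bound of Theorem 4. For Corollary 2, apply Lemma 2 to $\tilde F$ with $\ell=\lceil\log_2n\rceil$ and use Corollary 1.

*Lower bounds.* Let $M\in[4N,8N)$ be a power of two, and let $(\epsilon_{jk})_{0\le j,k<M}$ be a Hadamard matrix. Fix a nonzero smooth function $\phi$ supported in $(0,1)$, and put

$$F(x,y)=y+c_0M^{-\alpha}\sum_{j,k}\epsilon_{jk}\,\phi(Mx-j)\phi(My-k).$$

Since $\alpha\ge1$, $F$ is proper for small $c_0$. Also,

$$|\Delta_u^{r+1}F|\le Cc_0M^{-\alpha}\min(1,M|u|)^{r+1}\le Cc_0|u|^\alpha,$$

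so $F\in\mathcal B(\alpha,L)$ for small $c_0$.

The kernel $F(x,y)-y$ has $M$ singular values equal to $c_0\|\phi\|_2^2M^{-\alpha-1/2}$. If $t$ has rank at most $N$, then $t(x,y)-y$ has rank at most $N+1\le M/2$. Schmidt's theorem on best approximation of given rank yields $\|F-t\|\ge cN^{-\alpha}$.

Finally, suppose an estimator has expected rank at most $N$ throughout the class. Its rank is then at most $2N$ with probability at least $1/2$, so its maximal risk is at least $cN^{-2\alpha}$. This completes the proof of Corollary 2. □

### 5.5. Proof of Proposition 1

Since $F\in\mathcal P_0$, the bound for $\tilde F$ follows from (7). Put $h=2^{-m}$ and $p=R+q$. We show that

$$ch^{5/2}\le\operatorname{dist}(F,\mathcal P_m^+)\le Ch^{5/2}.\tag{16}$$

The point $1/3$ has relative position $1/3$ or $2/3$ in its cell $I$. On $I$, B-splines are nonnegative combinations of Bernstein polynomials. Hence every $t\in\mathcal P_m^+$ satisfies $t(1/3,y)\ge3^{-p}\sup_It(\cdot,y)$. With $e(y)=\sup_I|t-F|(\cdot,y)$, this gives

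$$e(y)\ge3^{-p}\big(yh^2/9-e(y)\big).$$

So $e(y)\ge cyh^2$. Equivalence of norms for polynomials on $I$ gives the lower bound in (16).

Each B-spline coefficient of $(x-1/3)^2$ is an average of products $(\tau-1/3)(\tau'-1/3)$, where $\tau,\tau'$ are knots of that B-spline. All coefficients are therefore at most $4/9$. Only a bounded number are negative, and these are $O(h^2)$. Setting them to zero gives the upper bound.

The proof of (7) applies unchanged to the sets $\mathcal P_m^+$. With (16), it shows that the selected index satisfies $\mathbb E2^{\hat m}\le Cn^{1/6}$. By (16) and Jensen's inequality,

$$\mathbb E\|\tilde F^+-F\|^2\ge c\,\mathbb E2^{-5\hat m}\ge cn^{-5/6}.\qquad\square$$

### 5.6. Proof of Theorem 6

Choose the integer $k\ge2$ with $2k+1<\alpha\le2k+3$. Then $\alpha<4k$. Put

$$K=4k-1,\qquad \sigma=h^{(\alpha-2k-1)/(8k-\alpha)},\qquad N=\lceil\sigma^{-K}\rceil,\qquad \eta=c_0\sigma^{4k},$$

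where $c_0$ is a small constant depending on $k$. Note that $\sigma\to0$ with $h$. Fix a cell with center $x_0$, and write $z=(x-x_0)/h$, so that the cell becomes $\mathcal Q=[-1/2,1/2]^2$.

*Two polynomials with interlacing zeros.* Let $\Gamma(v)=(v,v^k)$. For small $h$, the points $\zeta_i=\Gamma(i\sigma)$, $0\le i\le K$, are interior to $\mathcal Q$. For $e\in\{0,1\}$, there is a polynomial $A_e(z)$ of degree at most $k$, with bounded coefficients, such that

$$A_e(\Gamma(v))=\prod_{0\le i\le K,\ i\equiv e\ (\mathrm{mod}\ 2)}(v-i\sigma).$$

Indeed, the product has degree $2k$. Replace $v^j$ by $z_1^j$ if $j\le k$, by $z_2z_1^{j-k}$ if $k<j<2k$, and by $z_2^2$ if $j=2k$. The polynomial

$$U_e=A_e^2+(z_2-z_1^k)^2$$

has degree at most $2k$ and vanishes at the $\zeta_i$ with $i\equiv e$.

We claim that $U_e(z)\ge2\eta$ unless $z$ is within $\sigma/4$ of one of these points. If $U_e(z)<2\eta$, then both $|A_e(z)|$ and $|z_2-z_1^k|$ are less than $\sqrt{2\eta}$. Hence

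$$\prod_{i\equiv e}|z_1-i\sigma|\le C\sqrt\eta\,(1+|z_1|^k).$$

For $|z_1|\ge1$ the left side is at least $(|z_1|/2)^{2k}$, which is impossible for small $\eta$. So $|z_1|<1$, and some factor is at most $Cc_0^{1/(4k)}\sigma$. Together with the bound on $|z_2-z_1^k|$, this proves the claim for small $c_0$.

*The function $F$.* Let $\phi:\mathbb R^2\to[0,1]$ be smooth, equal to $1$ on the ball of radius $1/4$, and supported in the open ball of radius $1/2$. Put

$$\rho(z)=\eta\sum_{i=0}^K(-1)^i\phi\big((z-\zeta_i)/\sigma\big).$$

The terms have disjoint supports, so $|\rho|\le\eta$. By the claim, $U_e-\eta+(-1)^e\rho\ge0$ on $\mathbb R^2$. For $0\le j<2N$, define

$$P_j=\sum_{0\le l<j}(U_{l\bmod2}-\eta),\qquad f_j=P_j+\rho\,\mathbb 1_{\{j\text{ odd}\}}.$$

Then $0=f_0\le f_1\le\dots\le f_{2N-1}$, and $f_j\le CNh^{-2k}$ for $x\in[0,1]^2$. With $\theta=c_1h^{2k}/N$, set

$$F(x,y)=\theta f_j(z)\quad\text{for }\frac j{2N}\le y<\frac{j+1}{2N},\qquad F(x,1)=1.$$

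This function is proper for small $c_1$. Differences of order $r+1>\alpha$ annihilate each $P_j$. Only the bumps contribute to (6), and

$$\|\Delta_u^{r+1}F\|\le C\theta\eta\,(h\sigma)^{1-\alpha}|u|^\alpha\le Cc_1h^{2k+1-\alpha}\sigma^{8k-\alpha}|u|^\alpha=Cc_1|u|^\alpha.$$

Thus $F\in\mathcal B_2(\alpha,L)$ for small $c_1$.

*The distance to the model.* Let $t\in\mathcal P_{h,2}$, and let $g_j$ be its average over the $j$th interval in $y$. On $\mathcal Q$, the $g_j$ are ordered polynomials. Put

$$E_j=g_j/\theta-P_j,\qquad \epsilon_j=\|E_j\|_{L^2(\mathcal Q)},\qquad \bar\epsilon=\frac1{2N}\sum_j\epsilon_j.$$

Consider the two probability measures

$$\tau_e=2^{1-K}\sum_{i\equiv e}\binom Ki\delta_{\zeta_i},\qquad e=0,1.$$

Up to a constant factor, $(\tau_0-\tau_1)(E)$ is a difference of order $K$ and step $\sigma$ of $E\circ\Gamma$. For polynomials $E$ of degree at most $\max(R,2k)$, equivalence of norms therefore gives

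$$|\tau_0(E)|\le C\|E\|_{L^2(\mathcal Q)},\qquad |(\tau_0-\tau_1)(E)|\le C\sigma^K\|E\|_{L^2(\mathcal Q)}.$$

For $e\equiv j$, we have $g_{j+1}\ge g_j$ and $\tau_e(U_e)=0$, so $\tau_e(E_{j+1}-E_j)\ge\eta$. Consequently,

$$\tau_0(E_{j+1})-\tau_0(E_j)\ge\eta-C\sigma^K(\epsilon_j+\epsilon_{j+1}).$$

Sum $N$ consecutive inequalities, and average over the starting indices $0,\dots,N-1$. This gives

$$N\eta\le C(1+N\sigma^K)\bar\epsilon\le C\bar\epsilon.$$

Since $\|\rho\|_{L^2(\mathcal Q)}\le\eta$ and $N\to\infty$, Jensen's inequality and the triangle inequality yield, for small $h$,

$$\|t-F\|\ge\theta h(\bar\epsilon-\eta)\ge c\,\theta hN\eta\ge c\,h^{2k+1}\sigma^{4k}=c\,h^\beta,$$

where

$$\beta=2k+1+\frac{4k}{8k-\alpha}(\alpha-2k-1).$$

Finally, $\beta<\alpha$ because $\alpha<4k$. □

## References

Ben-Tal, A. and Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. *Math. Oper. Res.* **26**, 193–205.

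Bitouzé, D., Laurent, B. and Massart, P. (1999). A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Ann. Inst. H. Poincaré Probab. Statist.* **35**, 735–763.

Bogomolov, Y., Fiorini, S., Maksimenko, A. and Pashkovich, K. (2015). Small extended formulations for cyclic polytopes. *Discrete Comput. Geom.* **53**, 809–816.

Brunel, E., Comte, F. and Lacour, C. (2008). Nonparametric conditional cumulative distribution function estimation in presence of censoring. Preprint, April 2008.

Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2009). Improving point and interval estimators of monotone functions by rearrangement. *Biometrika* **96**, 559–575.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation.* Springer, Berlin.

DeVore, R. A. and Sharpley, R. C. (1993). Besov spaces on domains in $\mathbb R^d$. *Trans. Amer. Math. Soc.* **335**, 843–864.

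Gautschi, W. (2004). *Orthogonal Polynomials: Computation and Approximation.* Oxford University Press.

Hall, P., Wolff, R. C. L. and Yao, Q. (1999). Methods for estimating a conditional distribution function. *J. Amer. Statist. Assoc.* **94**, 154–163.

Hrubeš, P. (2012). On the nonnegative rank of distance matrices. *Inform. Process. Lett.* **112**, 457–461.

Hu, Y. K., Kopotun, K. A. and Yu, X. M. (1997). Constrained approximation in Sobolev spaces. *Canad. J. Math.* **49**, 74–99.

Koul, H., Susarla, V. and Van Ryzin, J. (1981). Regression analysis with randomly right-censored data. *Ann. Statist.* **9**, 1276–1288.

Madrid Padilla, C. M., Madrid Padilla, O. H. and Chatterjee, S. (2025). Risk bounds for distributional regression. arXiv:2505.09075.

Pic, R., Dombry, C., Naveau, P. and Taillardat, M. (2023). Distributional regression and its evaluation with the CRPS: bounds and convergence of the minimax risk. *Int. J. Forecast.* **39**. arXiv:2205.04360.

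Shen, W. and Ghosal, S. (2016). Adaptive Bayesian density regression for high-dimensional data. *Bernoulli* **22**, 396–420.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434.

Westling, T., van der Laan, M. and Carone, M. (2020). Correcting an estimator of a multivariate monotone function with isotonic regression. *Electron. J. Stat.* **14**. arXiv:1810.09022.
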